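# A Stretched-Exponential Lower Bound on the Number of Optimal Intensity Switches for Attaining an Arrival Count with Batch Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the control of an arrival intensity, within a range $[a,b]$, when the goal is to reach an exact count at a deadline. With single arrivals, Defourny showed that one switching time per state is optimal. We show that with independent, identically distributed batches, no bound polynomial in the target holds uniformly over batch distributions. For any fixed $0<a<b$ and every $n$, we construct a batch distribution and a target of size $O(n^{30})$ for which every optimal policy, with probability arbitrarily close to one, switches at least $2^n$ times before the first arrival. The value function has at least $2^n$ local maxima in time. A factorial upper bound is also given. The lower bound concerns exact optimality.

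*Keywords:* Point processes, Intensity control, Batch arrivals, Switching times, Lower bounds

## 1. Introduction

This paper asks how complicated an optimal intensity policy can be when an exact count must be reached by a deadline and arrivals come in batches. Batch sizes are independent, with a common law $p$ on the positive integers. If $S_t$ is the total size of the batches received during $(0,t]$, the problem is

$$\max_\lambda\ \mathbb P^\lambda[S_T=C],\qquad \lambda_t\in[a,b],\qquad 0<a<b<\infty, \tag{1}$$

where the intensity $\lambda$ of the batches may be any predictable process.

Bang-bang controls of point processes go back to Brémaud [2, 3]. For batches of size one, Defourny [1] solved (1). With $k$ arrivals still needed, the intensity $b$ is used exactly when the remaining time is below $k\theta$, where

$$\theta=\frac{\log(b/a)}{b-a}.$$

Each state therefore has at most one switching time, and its value function is unimodal in time.

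Random sizes are known to spoil monotonicity properties in related problems, such as the dynamic knapsack problem [4]. One might still expect the number of switches in (1) to be moderate. The count only increases, and its increments have the same law in every state. The controller affects only the speed of the process, and under either extreme intensity the transient dynamics have a single real eigenvalue. In time-optimal control of linear systems, a real spectrum keeps the number of switches bounded, and growth with the horizon comes from complex eigenvalues [5].

For general finite continuous-time Markov decision processes, finitely many switches suffice [6, 7]. Such processes can simulate arbitrary linear systems [8], using a freedom in the transition rates that (1) does not offer. We know of no earlier lower bound for (1) beyond the single switch of [1].

Our main result, Proposition 6, holds for every fixed range $[a,b]$, however narrow. It gives a batch law and a target $C=O(n^{30})$ that force $2^n$ switches at a single state. Let $N(C)$ be the largest number of switching times required at one state, over all batch laws, horizons, and targets at most $C$. Together with an upper bound, the result gives

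$$2^{\,cC^{1/30}}\le N(C)\le 4^C\,C! \tag{2}$$

for large $C$, where $c=c(a,b)>0$. Thus $\log\log N(C)$ is of order $\log C$.

The proof repeatedly doubles the number of oscillations of a function. Doubling constructions are familiar from parametric linear programming [9] and deep rectifier networks [10]. Three features of (1) require additional arguments: all weights are nonnegative, every step integrates its input, and any sequence of batches can also occur in every other order.

Section 2 states the optimality conditions and proves the upper bound. Section 3 shows that the value functions of [1] can be mixed to produce prescribed local behavior. Section 4 constructs an oscillating system of integral equations, and Section 5 realizes it within (1). Section 6 discusses the scope of the result.

## 2. Optimality conditions

From now on, $t$ is the time-to-go and $k$ is the count-to-go. Put $\delta=b-a$ and

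$$H(d)=\max_{\lambda\in[a,b]}\lambda d=ad+\delta d^+ .$$

Let $V_k=0$ for $k<0$. For $k\ge0$, let $V_k$ be the unique solution of

$$V_k'=H(d_k),\qquad d_k=\sum_{j\ge1}p_jV_{k-j}-V_k,\qquad V_k(0)=1_{\{k=0\}}. \tag{3}$$

For any policy, Dynkin's formula gives

$$V_C(T)-\mathbb P^\lambda[S_T=C]=\mathbb E^\lambda\int_0^T\big[H(d)-\lambda_s d\big]_{d=d_{C-S_s}(T-s)}\,ds. \tag{4}$$

Hence $V_k$ is the value function. A policy is optimal if and only if, up to null sets, it uses $b$ where the *switching function* $d_k$ is positive and $a$ where it is negative.

We say that a function $g$ has $N$ *descents* in an interval if that interval contains points $s_1<s_1'<\dots<s_N<s_N'$ with $g(s_i)>0>g(s_i')$ for all $i$.

For continuous $f$, let $\Phi f$ be the solution of $y'=H(f-y)$ with $y(0)=0$. We have $y'\ge\lambda(f-y)$ for every measurable $\lambda(\cdot)$ with values in $[a,b]$, with equality for one such function. Therefore

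$$\Phi f(t)=\max_{\lambda(\cdot)}\int_0^t\lambda(s)e^{-\int_s^t\lambda}f(s)\,ds .$$

In particular, $\Phi$ is positively homogeneous and is 1-Lipschitz in the supremum norm.

Homogeneity allows us to work with unnormalized weights. Given finitely many $w_j\ge0$, not all zero, set $y_k=0$ for $k<0$ and

$$y_0=e^{-at},\qquad y_k=\Phi\Big(\sum_jw_jy_{k-j}\Big)\quad(k\ge1). \tag{5}$$

Choose $z>0$ with $\sum_jw_jz^j=1$. Then $V_k=z^ky_k$ solves (3) for the law $p_j=w_jz^j$, and its switching function has the sign of $\sum_jw_jy_{k-j}-y_k$. It therefore suffices to construct weights for (5).

**Proposition 1.** *For every batch law, $[0,\infty)$ can be divided into at most $4^CC!$ intervals such that none of $d_0,\dots,d_C$ changes sign within an interval.*

*Proof.* We show inductively that there is such a partition for $d_0,\dots,d_k$, and that on each piece $V_0,\dots,V_k$ have the form $e^{-at}P+e^{-bt}Q$ with polynomials of degree at most $k$. One piece suffices for $k=0$.

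Take a piece of the partition for $k-1$, and let $f=\sum_jp_jV_{k-j}$. By the usual Rolle bound for exponential polynomials, $f'$ either vanishes identically on the piece or has at most $2k-1$ zeros there. So the piece splits into at most $2k$ intervals on which $f$ is monotone.

Since $d_k'=f'-\lambda(t)d_k$ with $\lambda(t)\in\{a,b\}$, the function $d_k\exp(\int\lambda)$ is monotone on each of these intervals. Each therefore splits into at most two intervals on which $d_k$ does not change sign. On those, $V_k'=\lambda(f-V_k)$ with $\lambda$ constant, so $V_k$ has the required form. The number of pieces has grown by a factor of at most $4k$. $\square$

## 3. Properties of the unit-batch value functions

Let $x_0=e^{-at}$ and $x_m=\Phi x_{m-1}$ be the value functions for batches of size one. Write

$$\xi_m=x_{m-1}-x_m,\qquad \pi_m(t)=e^{-at}(at)^m/m!,$$

with $x_{-1}=\xi_{-1}=\pi_{-1}=0$. Note that $a\theta<1<b\theta$.

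The following statement is contained in Proposition 4 and equation (14) of [1]. One step there was identified through symbolic computation, so we include a direct verification.

**Proposition 2** (Defourny [1]). *We have $\xi_m\ge0$ on $[0,m\theta)$, and $\xi_m=a\theta\pi_{m-1}-\pi_m\le0$ on $[m\theta,\infty)$.*

*Proof.* Consider the linear system $\xi_m'=\lambda_{m-1}\xi_{m-1}-\lambda_m\xi_m$ with initial values $(-1,1,0,\dots)$, where $\lambda_m=b$ before $m\theta$ and $\lambda_m=a$ afterwards. It suffices to prove the assertions for this system, since they imply $\lambda_m\xi_m=H(\xi_m)$. They hold for $m=0$. Suppose they hold for all indices below $m$.

The formal series $\Xi(t)=\sum_{j>t/\theta}\xi_j(t)z^j$ is continuous on $[0,m\theta)$. On $(k\theta,(k+1)\theta)$ it satisfies $\Xi'=b(z-1)\Xi+az^{k+1}\xi_k$. Integrating, and using $ae^{\delta\theta}=b$, we obtain

$$e^{b(1-z)m\theta}\,\Xi(m\theta-)=z-az\int_0^\theta e^{(\delta-bz)s}\sum_{k<m}\frac{s(s+k\theta)^{k-1}}{k!}\big(bze^{-bz\theta}\big)^k\,ds .$$

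By Abel's identity, the sum over all $k\ge0$ equals $e^{bzs}$. Since $a\int_0^\theta e^{\delta s}ds=1$, the right side is $O(z^{m+1})$. Thus $\xi_m(m\theta)=0$, and the formula on $[m\theta,\infty)$ follows by uniqueness.

On $[0,m\theta]$, the derivative of $e^{bt}\xi_m$ has the sign of $\xi_{m-1}$. So $e^{bt}\xi_m$ starts from a nonnegative value, is nondecreasing and then nonincreasing, and ends at zero. It is therefore nonnegative. $\square$

On $[0,m\theta]$ we have $\xi_m'\le b\xi_{m-1}^+-b\xi_m$, and at all times $x_m'\le bx_{m-1}$. By induction, for $m\ge1$,

$$\xi_m^+(t)\le e^{-bt}\frac{(bt)^{m-1}}{(m-1)!},\qquad x_m(t)\le\frac{(bt)^m}{m!}. \tag{6}$$

The functions $x_m$ also occur in problems with batches. Fix a set of allowed sizes containing the support of $w$. A *composition* of $k$ is an ordered list of allowed sizes with sum $k$. Its weight is the product of the weights of its parts.

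**Proposition 3.** *If $k$ has no composition, then $y_k=0$. If all compositions of $k$ have $m$ parts, then $y_k$ equals $x_m$ times their total weight.*

*Proof.* Use induction on $k$ in (5). For $k\ge1$ and any allowed size $j$, all compositions of $k-j$ have $m-1$ parts. Moreover, $\Phi(cx_{m-1})=cx_m$ for $c\ge0$. $\square$

For an integer $D$, set

$$M=D^2,\qquad m_0=\lfloor D^{3/2}\rfloor,\qquad t_0=(m_0+\tfrac12)\theta,\qquad \Delta(f)=(f-\Phi f)(t_0).$$

By Proposition 2, every $x_m$ is analytic for $|t-t_0|<\theta/2$. The next result says that nonnegative mixtures of the $x_m$ can prescribe both the value of a switching function at $t_0$ and $D$ derivatives of its input.

**Proposition 4.** *Let $D$ be sufficiently large in terms of $a$ and $b$. For every $B$ there is $B'=B'(a,b,D,B)$ with the following property. Suppose $f$ is continuous with $|f|\le B$ on $[0,t_0]$, and $z_0,\dots,z_D\in[-B,B]$. Then some $F=\sum_{m=0}^MR_mx_m$ with $0\le R_m\le B'$ satisfies*

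$$\Delta(f+F)=z_0,\qquad F^{(r)}(t_0)=z_r\quad(1\le r\le D).$$

*Proof.* A *combination* is a sum $\sum_{m\le M}R_mx_m$ with real coefficients, and its *size* is $\sum|R_m|$. Its derivative is bounded by $b$ times its size. Call it *flat* if its derivatives of orders $1,\dots,D$ vanish at $t_0$. Implied constants in this proof depend only on $a$ and $b$.

For a combination $F$, the function $d=F-\Phi F$ solves $d'=F'-\lambda(t)d$ with $\lambda(t)\in\{a,b\}$. Hence

$$\Delta(F)=\chi(0)F(0)+\int_0^{t_0}\chi(t)F'(t)\,dt,\qquad e^{-b(t_0-t)}\le\chi(t)\le e^{-a(t_0-t)}, \tag{7}$$

where $\chi$ depends on $F$. We will construct flat combinations $F_+$ and $F_-$, with nonnegative coefficients, such that $\Delta(F_+)>0>\Delta(F_-)$.

(i) *Prescribing derivatives.* By Proposition 2 and telescoping,

$$\pi_m=\Big(-\frac1a\sum_{j\le m}(a\theta)^{m-j}x_j\Big)'\quad\text{on }[m\theta,\infty). \tag{8}$$

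The combination in parentheses has size at most $K_0=1/(a(1-a\theta))$.

If $P$ is a polynomial of degree less than $D$, then $e^{-at}P=\sum_{m<D}a^{-m}P^{(m)}(0)\pi_m$. Taylor's formula gives $|P^{(m)}(0)|\le e^{t_0}\max_r|P^{(r)}(t_0)|$. So, near $t_0$, the function $e^{-at}P$ is the derivative of a combination of size at most

$$e^{O(D^{3/2})}\max_{r<D}|P^{(r)}(t_0)|. \tag{9}$$

In particular, a combination with real coefficients can have any prescribed derivatives of orders $1,\dots,D$ at $t_0$.

(ii) *Construction of $F_+$.* Let

$$U=\frac1a\sum_{m\le m_0}x_m+\frac1b\sum_{m_0<m\le M}x_m .$$

For $t<(m_0+1)\theta$, Proposition 2 and telescoping give

$$U'=-x_M+\frac\delta a\sum_{m\le m_0}\xi_m^+ .$$

The last sum vanishes near $t_0$.

By (6), $x_m\le e^{-D^2}$ on $[0,t_0]$ whenever $m\ge M-D$ and $D$ is large. For these $m$, we have $x_m'=b(x_{m-1}-x_m)$ near $t_0$. Therefore

$$|(e^{at}x_M)^{(r)}(t_0)|\le e^{at_0}(a+2b)^re^{-D^2}\qquad(r<D).$$

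Apply (i) to the Taylor polynomial of degree $D-1$ of $e^{at}x_M$ at $t_0$. By (9), this gives a combination of size at most $e^{-D^2/2}$. Adding it to $U$ produces a flat combination $F_+$. All $M+1$ coefficients of $F_+$ lie in $[1/(2b),2/a]$, and

$$F_+'=\frac\delta a\sum_{m\le m_0}\xi_m^++O(e^{-D^2/2})\quad\text{on }[0,t_0]. \tag{10}$$

By (7), $\Delta(F_+)\ge e^{-bt_0}/(2b)-O(t_0e^{-D^2/2})$, which is positive for large $D$.

(iii) *Construction of $F_-$.* Fix $\beta$ with $\max\{a\theta,1/(b\theta)\}<\beta<1$. Put

$$k=\lfloor at_0\rfloor,\qquad \psi(t)=\pi_k(t)(1-t/t_0)^{2D}.$$

For large $D$, we have $(k+2D)\theta\le\beta t_0$ and $k+2D\le2at_0$. Since

$$(t/t_0)^j\pi_k=\frac{(k+1)\cdots(k+j)}{(at_0)^j}\,\pi_{k+j},$$

the function $\psi$ is a linear combination of $\pi_k,\dots,\pi_{k+2D}$ whose coefficients have absolute sum at most $9^D$.

Put $c_D=9^{-D}/(2bK_0)$. By (8), some combination of size at most $1/(2b)$ has derivative $-c_D\psi$ on $[\beta t_0,\infty)$. Adding it to $F_+$ produces a flat combination $F_-$ with nonnegative coefficients.

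By (6), the sum in (10) is at most the probability that a Poisson variable of mean $bt$ is less than $m_0$. Since $b\beta>1/\theta$, this probability is at most $e^{-ct_0}$ on $[\beta t_0,t_0]$, for some $c=c(a,b)>0$. On $[0,\beta t_0]$, we have $F_-'=O(1)$ and $\chi\le e^{-a(1-\beta)t_0}$. Also $F_-(0)=O(1)$. After decreasing $c$, (7) yields

$$\Delta(F_-)\le O(t_0e^{-ct_0})-c_De^{-2b}\int_{t_0-2}^{t_0-1}\psi(t)\,dt .$$

By Stirling's formula, $\psi$ is at least a constant times $t_0^{-2D-1/2}$ on the interval of integration. The subtracted term is thus at least $e^{-O(D\log D)}$. Since $t_0$ has order $D^{3/2}$, we get $\Delta(F_-)<0$ for large $D$.

(iv) *Conclusion.* By (i), choose a combination with derivatives $z_1,\dots,z_D$ at $t_0$. Add a multiple of $F_+$ to make its coefficients nonnegative. The result $F_0$ has size bounded in terms of $a,b,D,B$. For $s\ge0$,

$$|\Delta(f+F_0+sF_\pm)-s\Delta(F_\pm)|\le2\sup_{[0,t_0]}|f+F_0| .$$

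By the intermediate value theorem, $\Delta(f+F_0+sF_\pm)=z_0$ for one of the two signs and some $s$ bounded in terms of $a,b,D,B$. Take $F=F_0+sF_\pm$. $\square$

## 4. An oscillating cascade

Fix $n\ge1$ and let $K=2n+1$. Let $\tau_1^\circ,\dots,\tau_K^\circ\in(0,1)$ and $\omega_1,\dots,\omega_K>0$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$. The nodes are distinct, and the rule is exact for polynomials of degree at most $2K-1$.

Let $\mathcal U=\{0,\dots,n-1\}\times\{1,\dots,K\}$. For $u=(l,k)\in\mathcal U$ and $0\le j<n$, put

$$\omega_{j,u}=\omega_k(1+1_{\{l=j\}}),\qquad\text{so that}\qquad\sum_u\omega_{j,u}=n+1 .$$

Write $If(s)=\int_0^sf$. Given positive numbers $\Gamma_1,\dots,\Gamma_n$, a *cascade of depth* $\nu\le n$ is a family of functions

$$g_j=q_j+\sum_{i=j+1}^{\nu}\sum_{u\in\mathcal U}\Gamma_{i-j}\,\omega_{j,u}\,I^{2(i-j)}(g_i-c_{i,u})^+,\qquad j=\nu,\dots,0. \tag{11}$$

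Here the thresholds $c_{i,u}$ are real numbers, and $q_j$ is a polynomial of degree at most $2(\nu-j)+2$.

**Proposition 5.** *Suppose each $\Gamma_L$ is sufficiently large in terms of $n$ and $\Gamma_1,\dots,\Gamma_{L-1}$. Then for every $\nu\le n$, there is a cascade of depth $\nu$ in which $g_0$ has $2^\nu$ descents in $[0,2]$.*

*Proof.* We will compress a cascade into a short interval, and then add a level that makes it repeat from $s=1$.

(i) *Moments.* For $\tau\in(0,1)^{\mathcal U}$, define

$$\mu_{j,r}(\tau)=\sum_u\omega_{j,u}\Big[\frac{(1-\tau_u)^r}{r!}-\frac1{(r+1)!}\Big],\qquad0\le j<n,\quad1\le r\le K .$$

The map $\mu$ vanishes at $\tau_{(l,k)}=\tau_k^\circ$. Its Jacobian there is the Kronecker product of $(1+1_{\{l=j\}})_{j,l}$ and a Vandermonde matrix with rescaled rows and columns. Both factors are invertible. So, for some $\eta>0$, there is a continuous map $z\mapsto\tau(z)$ on $[-\eta,\eta]^{nK}$ with $\mu(\tau(z))=z$. By compactness, its coordinates lie in $[\tau_*,1)$ for some $\tau_*>0$. Both $\eta$ and $\tau_*$ depend only on $n$.

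Define recursively

$$A_L=(n+1)\sum_{l=1}^{L-1}\Gamma_l(B_{L-l}+1),\qquad B_L=1+(n+1)\Gamma_L+A_L .$$

The number $A_L$ involves only $n$ and $\Gamma_1,\dots,\Gamma_{L-1}$. The growth condition we need is

$$\Gamma_L\ge(A_L+2)/\eta . \tag{12}$$

(ii) *Adding a level.* For $\nu=0$, take $g_0=1-s$. Now suppose that $q_j$ and $c_{j,u}$ give $2^{\nu-1}$ descents at depth $\nu-1$. For $j<\nu$, put

$$m_j=2(\nu-j),\qquad \bar q_j(s)=\varepsilon^{m_j+1}q_j(s/\varepsilon).$$

Define a cascade of depth $\nu$ by $\tilde q_\nu(s)=s$ and $\tilde c_{\nu,u}=\tau_u$, and for $j<\nu$ by

$$\tilde q_j(s)=\bar q_j(s)-(n+1)\Gamma_{\nu-j}\frac{s^{m_j+2}}{(m_j+2)!},\qquad \tilde c_{j,u}=\varepsilon^{m_j+1}c_{j,u}.$$

These polynomials have admissible degrees. Since $\deg q_j\le m_j$, the coefficients of $\bar q_j$ tend to zero with $\varepsilon$. Take $\varepsilon$ small enough that $2\varepsilon\le\tau_*$, that $|\tilde c_{j,u}|\le1$, and that each $\bar q_j$ and all its derivatives are bounded by $1$ on $[0,1]$.

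For $j<\nu$, equation (11) now reads

$$\tilde g_j=\bar q_j+\Gamma_{\nu-j}\Psi_j+\sum_{j<i<\nu}\sum_u\Gamma_{i-j}\omega_{j,u}I^{2(i-j)}(\tilde g_i-\tilde c_{i,u})^+, \tag{13}$$

where

$$\Psi_j(s)=\sum_u\omega_{j,u}\Big[\frac{((s-\tau_u)^+)^{m_j+1}}{(m_j+1)!}-\frac{s^{m_j+2}}{(m_j+2)!}\Big].$$

On $[0,1]$ we have $|\Psi_j|\le n+1$. Downward induction on $j$ gives $|\tilde g_j|\le B_{\nu-j}$ there, for every $\tau$.

(iii) *The first copy.* On $[0,2\varepsilon]$, the terms $(s-\tau_u)^+$ vanish for every $\tau=\tau(z)$. So the functions $\varepsilon^{-m_j-1}\tilde g_j(\varepsilon s)$, for $s\in[0,2]$, satisfy the equations of the old cascade with $q_j$ replaced by

$$q_j(s)-\varepsilon(n+1)\Gamma_{\nu-j}\frac{s^{m_j+2}}{(m_j+2)!}.$$

They do not depend on $z$, and they converge uniformly to $g_j$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough that $\tilde g_0$ has $2^{\nu-1}$ descents in $[0,2\varepsilon]$.

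(iv) *The second copy.* For $s\ge1$, an integral $I^mf(s)$ is the sum of its Taylor polynomial of degree $m-1$ at $1$ and the $m$-fold integral of $f$ started at $1$. Split each integral in (13) in this way, and let $P_j$ be the weighted sum of the Taylor polynomials. Then $\deg P_j<m_j$, and $P_j$ depends continuously on $\tau$. By the bound in (ii), $|P_j^{(r)}(1)|\le A_{\nu-j}$ for all $r\ge0$.

On $[1,\infty)$, the function $\Psi_j$ is a polynomial with

$$\Psi_j^{(r)}(1)=\mu_{j,m_j+1-r}(\tau)\quad(0\le r\le m_j),\qquad\Psi_j^{(m_j+1)}(1)=0,\qquad\Psi_j^{(m_j+2)}=-(n+1).$$

We seek $z$ such that, with $\tau=\tau(z)$,

$$z_{j,m_j+1-r}=\frac{\bar q_j^{(r)}(0)-\bar q_j^{(r)}(1)-P_j^{(r)}(1)}{\Gamma_{\nu-j}}\qquad(j<\nu,\ 0\le r\le m_j),$$

and all other coordinates of $z$ are zero. By (12), the right sides define a continuous map of the cube $[-\eta,\eta]^{nK}$ into itself. Brouwer's theorem provides a solution.

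For this solution, comparing derivatives at $s=0$ shows that

$$(\bar q_j+\Gamma_{\nu-j}\Psi_j+P_j)(1+s)=\tilde q_j(s)\qquad(s\ge0).$$

Thus $(\tilde g_j(1+\cdot))_{j<\nu}$ and $(\tilde g_j)_{j<\nu}$ satisfy the same triangular equations on $[0,2\varepsilon]$, and so they coincide there. Hence $\tilde g_0$ has another $2^{\nu-1}$ descents in $[1,1+2\varepsilon]$. $\square$

## 5. Optimal intensity policies with many switches

We can now state the main result.

**Proposition 6.** *Fix $0<a<b<\infty$. There is a constant $c=c(a,b)$ such that, for every $n\ge1$ and $\epsilon>0$, some target $C\le cn^{30}$, horizon $T\le cn^{3/2}$, and batch law on $\{1,\dots,C\}$ have the following properties.*

1. *The switching function $d_C$ has $2^n$ descents in $[0,T]$. In particular, $V_C$ has at least $2^n$ local maxima in $(0,T)$.*
2. *Under every optimal policy, with probability at least $1-\epsilon$, the intensity alternates between $a$ and $b$ at least $2^n$ times before the first arrival.*

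The proof occupies the rest of this section. We may assume that $n$ is large. Set $D=2n+2$, and take $M$ and $t_0$ as in Section 3. We first place the cascade on a planar grid with translation-invariant weights. We then encode the grid by batch sizes, and finally recover the cascade as a short-time limit of (5).

### 5.1. Translation-invariant weights

Introduce one *gate* at level $0$, and gates $(j,u)$, $u\in\mathcal U$, at each level $j=1,\dots,n$. There are $O(n^3)$ gates.

By the Erdős–Turán construction [11], for every $N$ there are $N$ integers in an interval of length $O(N^2)$ whose differences, over ordered pairs of distinct elements, are all distinct. Assign such integers $\sigma_v\in[0,X]$ to the gates, with $X=O(n^6)$. Identify a gate $v$ of level $j$ with the point

$$(\ell_v,\rho_v)=\big(2(n-j),\ 4X(n-j)+\sigma_v\big)$$

of the grid $\Lambda=\{0,\dots,2n\}\times\{0,\dots,(4n+1)X\}$.

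If $v$ has level $j$ and $v'=(i,u)$ has level $i>j$, call $L=i-j$ the *span* of the pair. Its offset $\rho_v-\rho_{v'}$ lies in $[(4L-1)X,(4L+1)X]$, and different pairs have different offsets.

We allow the step $(1,0)$ with weight $1$. For each pair as above, we also allow the step $(1,\rho_v-\rho_{v'})$, with a weight $w_{vv'}$ to be chosen. Let $G(v,v')$ be the total weight of the step sequences leading from $v'$ to $v$. Every such sequence has $2L$ steps.

If a sequence has exactly one nonzero offset, that offset belongs to the pair $(v,v')$. If it has two or more, each is at most $(4L+1)X-3X<(4L-1)X$, so each has span less than $L$. Consequently,

$$G(v,v')=2L\,w_{vv'}+\text{a polynomial in the weights of span less than }L .$$

We can therefore proceed in the order $L=1,\dots,n$. At stage $L$, take $\Gamma_L$ large enough that (12) holds and that the equations

$$\delta a^{2L-1}G(v,v')=\Gamma_L\,\omega_{j,u} \tag{14}$$

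have positive solutions $w_{vv'}$ for all pairs of span $L$. These weights are now fixed. Let $W$ be the nilpotent matrix on $\Lambda$ whose $(v,v')$ entry is the weight of the step $v-v'$, or zero if there is no such step.

Fix also a cascade of depth $n$ given by Proposition 5 for these $\Gamma_L$. Write $c_v=c_{j,u}$ for a gate $v=(j,u)$, and $c_v=0$ for the gate of level $0$.

### 5.2. Batch sizes

For any $v=(\ell,\rho)\in\Lambda$, put

$$\langle v\rangle=(\ell,\rho,1,0,0,M+1+\ell)\in\mathbb Z^6 .$$

We use three kinds of batch vectors:

- A *link* $(1,\rho,0,0,0,1)$ for each allowed step $(1,\rho)$, with the weight of that step.
- A *short batch* $\mathbf s_\kappa=(0,0,0,\kappa,\kappa^2,1)$ for each integer $\kappa\in[-2n,M]$, with weight $1$. Its *type* is $\kappa$.
- A *long batch* $\langle v\rangle-m\,\mathbf s_{m-\ell}$ for each $v=(\ell,\rho)\in\Lambda$ and $0\le m\le M$. Its type is $m-\ell$, and its weight is $R_{v,m}/(m+1)$, where $R_{v,m}\ge0$ will be chosen later.

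These vectors are distinct. The coordinates $(\kappa,\kappa^2)$ use strict convexity to exclude unwanted sums, as in Behrend's construction [12].

Consider a composition of $\langle v\rangle$ into batch vectors, where $v=(\ell,\rho)$. The third coordinate shows that it contains exactly one long batch. Let this batch have parameters $v_0=(\ell_0,\rho_0)$ and $m$, so that its type is $\kappa=m-\ell_0$. The first coordinate shows that there are $\ell-\ell_0$ links, and the last then shows that there are $m$ short batches. Their types have sum $m\kappa$ and sum of squares $m\kappa^2$, so they all equal $\kappa$. We conclude that

$$\text{a composition of }\langle v\rangle\text{ containing a batch of type }\kappa\text{ has exactly }1+\kappa+\ell\text{ parts.} \tag{15}$$

Next we encode vectors as integers. Let $N=M+2n+1=O(n^2)$. Let $\alpha_1,\dots,\alpha_5$ be positive integers bounding the absolute values of the first five coordinates of all batch vectors and all $\langle v\rangle$. They can be taken of orders $n$, $n^7$, $1$, $n^4$ and $n^6$. Define

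$$Z_1=1,\qquad Z_{r+1}=5N\alpha_rZ_r,\qquad E(\mathbf v)=\sum_{r=1}^6\mathbf v_rZ_r .$$

All of these vectors satisfy $1\le\mathbf v_6\le N$ and $|E(\mathbf v)-\mathbf v_6Z_6|\le Z_6/2$. Thus their codes are positive, and a composition of $E\langle v\rangle$ into codes of batch vectors has at most $2N+1$ parts.

Subtract $\langle v\rangle$ from the sum of the corresponding vectors. The difference has code zero, and for $r\le5$ its $r$th coordinate has absolute value at most $(2N+2)\alpha_r<5N\alpha_r$. Reducing successively modulo $Z_2,\dots,Z_6$ shows that the difference is zero. The same argument shows that distinct batch vectors have distinct codes.

We use these codes as the allowed sizes in (5). By the preceding argument, compositions of $E\langle v\rangle$ correspond exactly to compositions of $\langle v\rangle$. Moreover,

$$E\langle v\rangle\le(N+1)Z_6=O(n^{2+10+18})=O(n^{30}). \tag{16}$$

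Put $Y_v=y_{E\langle v\rangle}$, and examine its input in (5). Removing a link leads either to the code of another grid point or to an integer with no composition. Removing a short or long batch leads, by (15) and Proposition 3, to a state whose value function is a multiple of a single $x_m$. The compositions whose long batch has parameters $(v,m)$ contain no links and have $m+1$ orderings. Hence

$$Y_v=\Phi\big((WY)_v+F_v\big),\qquad F_v=\sum_{m=0}^MR_{v,m}x_m+F_v^{\mathrm{old}}. \tag{17}$$

Here $F_v^{\mathrm{old}}$ is a linear combination of $x_0,\dots,x_{M+2n}$. Its coefficients are fixed linear functions of the $R_{v_0,m}$ with $\ell_{v_0}<\ell_v$.

### 5.3. The short-time limit

For $v\in\Lambda$, let $d_v=(WY)_v+F_v-Y_v$ be the switching function of (17). Define

$$e_v(s)=e^{as}d_v(t_0+s),\qquad\varphi_v(s)=e^{as}F_v'(t_0+s).$$

Since $Y_v'=ad_v+\delta d_v^+$, the vector $\mathbf e=(e_v)$ satisfies

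$$\mathbf e'=aW\mathbf e+\delta(W-\mathrm{Id})\,\mathbf e^++\varphi .$$

Let $Q$ solve $Q'=aWQ+\varphi$ with $Q(0)=\mathbf e(0)$. It is smooth on $[0,\theta/4]$, and

$$\mathbf e=Q+\delta\sum_{m\ge0}a^mW^m(W-\mathrm{Id})\,I^{m+1}\mathbf e^+ . \tag{18}$$

The sum is finite because $W$ is nilpotent.

For each $h\in(0,1]$, we choose the coefficients $R_{v,m}$, in order of increasing $\ell_v$, to meet two requirements:

- If $v$ is not a gate, then $d_v(t_0)=-1$.
- If $v$ is a gate of level $j$, then the Taylor polynomial of degree $D$ of $Q_v$ at $0$ is

$$h^{\ell_v+2}\big(q_j(s/h)-c_v\big). \tag{19}$$

To see that this is possible, note that $(WY)_v$, $F_v^{\mathrm{old}}$ and $(WQ)_v$ are already determined when we reach $v$. Since $Q_v(0)=d_v(t_0)$ and $Q_v'=a(WQ)_v+\varphi_v$, condition (19) amounts to prescribing $d_v(t_0)$ and the first $D$ derivatives of $\sum_mR_{v,m}x_m$ at $t_0$. Proposition 4 does this, with $f=(WY)_v+F_v^{\mathrm{old}}$. At a point that is not a gate, we apply the same proposition with the derivatives prescribed to be zero.

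Because $\deg q_j\le\ell_v+2\le D$, the coefficients of (19) are bounded uniformly in $h$. The bound in Proposition 4, with induction on $\ell_v$, shows that all $R_{v,m}$ are bounded uniformly in $h$. Below, implied constants may depend on everything except $h$.

This uniform bound has two consequences. First, the $d_v$ are Lipschitz near $t_0$, uniformly in $h$. So for small $h$, we have $e_v^+=0$ on $[0,2h]$ whenever $v$ is not a gate. Second, at a gate, $Q_v$ differs from (19) by $O(s^{D+1})$.

The $(v,v')$ entry of $W^m$ vanishes unless $m=\ell_v-\ell_{v'}$. For a pair of gates of span $L$ and $m=2L$, it equals $G(v,v')$. By (14) and (18), a gate $v$ of level $j$ therefore satisfies, on $[0,2h]$,

$$e_v=Q_v+\sum_{i>j}\sum_u\Gamma_{i-j}\omega_{j,u}\big(I^{2(i-j)}-aI^{2(i-j)+1}\big)e_{(i,u)}^+-\delta Ie_v^+ .$$

Set $\hat e_v(s)=h^{-\ell_v-2}e_v(hs)$. On $[0,2]$, the equation becomes

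$$\hat e_v=q_j-c_v+O(h)+\sum_{i>j}\sum_u\Gamma_{i-j}\omega_{j,u}\big(I^{2(i-j)}-ahI^{2(i-j)+1}\big)\hat e_{(i,u)}^+-\delta hI\hat e_v^+ .$$

The last term has supremum norm at most $2\delta h\sup|\hat e_v|$. Downward induction on the level shows that each $\hat e_v$ stays bounded as $h\to0$. A second downward induction, comparing with (11), gives

$$\hat e_v\longrightarrow g_j-c_v\quad\text{uniformly on }[0,2].$$

Let $v$ be the gate of level $0$, and set $C=E\langle v\rangle$ and $T=t_0+2h$. For small $h$, Proposition 5 implies that $d_v$ has $2^n$ descents in $[T-2h,T]$. Discard the sizes larger than $C$, which do not affect $y_0,\dots,y_C$, and normalize the weights as in Section 2. The bound on $C$ is (16), and $T=O(n^{3/2})$. Since $V_C'=H(d_C)$, each descent produces a local maximum of $V_C$. This proves the first assertion.

Under any policy, the probability of no arrival during the first $2h$ units of time is at least $e^{-2bh}$. This exceeds $1-\epsilon$ for small $h$. On that event the count-to-go remains $C$. By (4) and the continuity of $d_C$, an optimal intensity then equals $a$ and $b$ alternately, almost everywhere, on $2^{n+1}$ successive intervals. This proves the second assertion. $\square$

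## 6. Discussion

Propositions 1 and 6 give (2). The only assumption of [1] that we have removed is that arrivals occur singly. Without it, neither the number of switching times per state nor the number of local maxima of the value function is bounded by a polynomial in the target. Feedback is essential for this: under a constant intensity $\lambda$, the probability of count $C$ is $e^{-\lambda t}$ times a polynomial of degree at most $C$, so it has at most $C$ isolated stationary points.

The examples do not depend on exact ties. The descents are finitely many strict inequalities, and the solution of (3) is continuous in $(p,a,b)$. They therefore persist on an open set of parameters. In particular, the batch law can be taken rational, with full support on $\{1,\dots,C\}$.

The oscillations are very small, and the lower bound does not extend to approximate optimality at a fixed tolerance. Indeed, (3) gives $|d_k'|\le2b$. Suppose that the sign of each $d_k$ is updated only on a time grid of mesh $\gamma$. By (4), the resulting policy loses at most $2b(b-a)\gamma T$.

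We have not tried to optimize the exponent $30$, and our batch laws depend on $n$. This leaves two questions open.

**Question 1.** *Is $N(C)\ge2^{cC}$ for some $c=c(a,b)>0$ and all large $C$?*

**Question 2.** *For a fixed, finitely supported batch law, is the number of switching times per state bounded independently of the count-to-go?*
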